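# Client Drift Prevents Collapse in Federated Self-Supervised Modulation Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated self-supervised modulation classifiers train a shared encoder with a logistic triplet loss, each client drawing $K$ negatives from its own data. The existing analysis proves descent of the averaged loss when client drift is suppressed, and assumes that the resulting features are linearly separable. We show that under label skew these two goals conflict. Let $\lambda$ be the smallest squared canonical correlation between class and client. If positive pairs are independent given the class and $K\lambda\ge1$, every stationary point of the averaged loss is the zero encoder, for every architecture with a linear output layer. The threshold is exact. For arbitrary positive pairs, every linear probe at every stationary point has squared correlation $O(K^{-1/2}/\lambda)$ with the class. We then determine the long-run output of federated averaging with $H$ local gradient steps, both at low SNR with arbitrary skew and at any SNR with mild skew and many negatives. Local steps replace $K$ by an explicit number $K_H$ that decreases from $K$ to $1$. Consequently, there are federations in which every stationary point collapses, while federated averaging separates the classes from almost every initialization.

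## I. Introduction

Automatic modulation classification (AMC) at the network edge must work with I/Q data that are distributed, mostly unlabeled, and unevenly spread over modulation types. The FedSSL-AMC method of Akram, Chen and Vikalo [1] trains an encoder by federated averaging (FedAvg) [2] on the word2vec-type triplet loss of [3], [4], and then fits local support vector machines. Their analysis has two parts. The first proves descent of the averaged loss for a proximal variant [5] with a large penalty on client drift. The second shows that features which are assumed separable remain so under weak noise. It leaves open whether training produces separable features, and what FedAvg itself learns.

Other analyses of federated self-supervision do not settle these questions. Wang et al. [6] and Chen et al. [7] prove robustness to heterogeneity for minimizers of linear models whose losses have no negatives. Louizos et al. [8] observe that local negatives make InfoNCE target a client-conditional mutual information, and Tsai et al. [9] use conditional negatives deliberately to remove information. FedSC [10] shares correlation matrices to restore the centralized spectral loss of [11].

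Benefits of local steps are known in supervised problems. The closest result is that of Collins et al. [12]: in multi-task linear regression, FedAvg recovers a shared representation and distributed gradient descent can fail to. Bao et al. [13] prove a benefit for two-layer networks. Charles and Konečný [14] describe local updates on quadratics by a surrogate loss, and Ma and Obuchi [15] identify the limit of averaged regression heads.

We show that the averaged triplet loss can be the wrong objective, and that FedAvg then succeeds because it does not minimize it. The contributions are as follows.

- **Collapse at stationary points.** Class imbalance alone is harmless (Proposition 1). Label skew causes total collapse beyond an exact threshold (Theorem 1). With many negatives it removes linear class information, however the positive pairs are formed (Theorem 2).
- **The limit of FedAvg.** We give a closed form for the long-run features, with an error bound that is uniform in $K$, $H$ and the number of clients (Theorem 3).
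- **Linear separability.** We derive a margin guarantee and a threshold on $H$ (Corollary 1). We also exhibit federations in which FedAvg attains this margin although every stationary point collapses (Corollary 2).

Expanding a contrastive loss to fourth order, and reading collapse from its quadratic term, are ideas from Ziyin et al. [16] and Karkada et al. [17]. Our theorems concern the exact logistic loss. To our knowledge, neither the collapse threshold nor the effective number of negatives has appeared before.

Section II sets up the model, Section III states the results, Section IV applies them to the setting of [1], and Section V concludes. The longer proofs are in the appendix.

## II. Federated Self-Supervised Learning Model

### A. Triplet loss with local negatives

There are $C$ clients with positive weights $p_c$ summing to one. Client $c$ draws positive pairs $(x,x')$ from a symmetric law $P_c^+$ with marginal $P_c$. Two random crops of equal length from one I/Q sequence are an example. Negatives are drawn independently from $P_c$.

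We write $\mathbb E_c$, $\mathbb E_c^+$ and $\mathbb E_c^-$ for expectation under $P_c$, $P_c^+$ and $P_c\otimes P_c$. Dropping the subscript averages over clients, and $P=\sum_cp_cP_c$. The norm of a signed measure is its total variation ($L^1$) norm.

The encoder is $f(x)=W\phi_\theta(x)$, with output layer $W\in\mathbb R^{d\times m}$ and an arbitrary bounded backbone $\phi_\theta$, such as a causal CNN. With $g=f(x)^Tf(x')$ and the sigmoid $\sigma$, the objectives of [1] are
$$
\mathcal L_c=-\mathbb E_c^+\log\sigma(g)-K\,\mathbb E_c^-\log\sigma(-g),\qquad \mathcal L=\sum_cp_c\mathcal L_c. \tag{1}
$$
Put $a_c=\mathbb E_c\phi$ and $\Gamma_c=\mathbb E_c^+[\phi\phi'^T]-a_ca_c^T$, where a prime denotes evaluation at $x'$. Since $-\log\sigma(g)=\log2-g/2+\log\cosh(g/2)$,
$$
\mathcal L_c=(K+1)\log2+\tfrac{K-1}{2}\|Wa_c\|^2-\tfrac12\operatorname{tr}(W\Gamma_cW^T)+(\mathbb E_c^++K\mathbb E_c^-)\log\cosh\tfrac g2. \tag{2}
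$$
The second term penalizes the client's mean embedding. A single client can cancel it with the output bias. A shared bias cannot cancel it for all clients at once.

### B. Federated averaging

In round $t$, every client starts from $(W_t,\theta_t)$ and takes $H$ gradient steps of size $\eta$ on $\mathcal L_c$. The server averages the results with weights $p_c$. We write $f_t$ for the server's encoder, and call the backbone *frozen* if only $W$ is updated. For $H=1$ this is gradient descent on $\mathcal L$.

### C. Client heterogeneity

Each sequence has a state $z\in\{1,\dots,M\}$, with $M\ge2$. The state is its modulation, possibly together with a discrete channel condition. Client $c$ has state distribution $\pi_c$, and $\pi=\sum_cp_c\pi_c$ is positive.

**Assumption 1.** There are laws $Q_z$ such that (a) $P_c=\sum_z\pi_c(z)Q_z$, and (b) $P_c^+=\sum_z\pi_c(z)\,Q_z\otimes Q_z$.

The laws $Q_z$ include the channel noise. Choose an orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{M-1}$ of $L^2(\pi)$ that diagonalizes the form $\psi\mapsto\sum_cp_c(\mathbb E_c\psi)^2$, with eigenvalues
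$$
1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{M-1}\ge0.
$$
For $j\ge1$, these are the squared canonical correlations between state and client. They vanish for IID clients.

## III. Analysis of Federated Triplet Training

### A. Stationary points of the averaged loss

We begin with the centralized baseline for signals that determine their state.

**Proposition 1.** *Let $C=1$ and $d\ge M-1$, and let Assumption 1 hold with mutually singular $Q_z$. For every $\pi$, the loss has a minimizer among bounded measurable encoders. Every minimizer separates every bipartition of the states with margin at least $(M+K)^{-1/2}$.*

With several clients the conclusion can fail completely.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $K\lambda_{M-1}\ge1$, then every encoder with $\|f\|\le\rho$ satisfies*
$$
\|\mathbb Eff^T\|_F^2\le\frac{2+\rho^2}{K}\,\|W\|_F\,\|\nabla_W\mathcal L\|_F. \tag{3}
$$
*In particular, $f=0$ almost surely at every stationary point.*
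2. *If $K\lambda_{M-1}<1$ and the $Q_z$ are linearly independent, some bounded encoder has smaller loss than the zero encoder.*

In the first case, any method that drives $\nabla\mathcal L$ to zero with bounded weights also drives the features to zero. Stationarity is the target of the descent analysis in [1] and of drift-correction methods such as SCAFFOLD [18].

Real positive pairs may share gain, phase, frequency offset, or even samples. The next theorem allows all of these.

**Theorem 2.** *Let the laws $P_c^+$ be arbitrary, and suppose $P_c\le\kappa P$ for all $c$. If $\nabla_W\mathcal L=0$, every linear probe $u=v^Tf$ satisfies*
$$
\sum_cp_c(\mathbb E_cu-\mathbb Eu)^2\le\varepsilon_K\operatorname{Var}(u),\qquad \varepsilon_K=\frac2K+\sqrt{\frac{\kappa}{eK}}. \tag{4}
$$
*Under Assumption 1(a), one can take $\kappa=1/\min_z\pi(z)$, and every nonconstant probe satisfies*
$$
\sum_{j\ge1}\lambda_j\operatorname{corr}\big(u,\psi_j(z)\big)^2\le\varepsilon_K. \tag{5}
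$$

Thus the state explains at most a fraction $\varepsilon_K/\lambda_{M-1}$ of the variance of any probe. Rescaling or whitening the features does not change this bound.

### B. The limit of federated averaging

**Assumption 2.** One coordinate of the backbone is a fixed constant, which provides the output bias. On a convex set containing all local and global iterates, $\|\phi_\theta(x)\|\le1$, and $\theta\mapsto\phi_\theta(x)$ is continuously differentiable with derivative bounded by $\Lambda$. At every iterate, $\mathbb E\phi_\theta\phi_\theta^T\succeq\omega I$ for a fixed $\omega>0$.

Call a run *regular* if $\theta_t$ converges and every $W_t$ has full column rank. We do not assume that $W_t$ converges, is bounded, or starts small.

**Lemma 1.** *If the backbone is frozen, $\|\phi\|\le1$, $d\ge m$ and $\eta(K+1)<1$, then Lebesgue-almost every $W_0$ gives a regular run.*

For a regular run, let $\phi$ be the limiting backbone and $\beta=\|\mathbb E\phi\|$. Let $\chi(x)\in\mathbb R^{m-1}$ be its whitening, that is, a linear function of $\phi(x)$ with $\mathbb E\chi=0$ and $\mathbb E\chi\chi^T=I$. Define the positive-pair and between-client covariances
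$$
B=\mathbb E^+[\chi\chi'^T],\qquad N=\sum_cp_c(\mathbb E_c\chi)(\mathbb E_c\chi)^T.
$$
Writing $[\cdot]_+$ for the positive part of a symmetric matrix, set
$$
K_H=1+\frac{1-\big(1-\eta(K-1)\beta^2\big)^H}{\eta H\beta^2},\qquad
f^{(H)}(x)=\sqrt{\frac{2}{K+1}}\;[B-K_HN]_+^{1/2}\,\chi(x). \tag{6}
$$

**Theorem 3.** *For every $m\ge2$ and $\omega,\Lambda,\tau,\delta>0$ there is $\epsilon_0>0$ with the following property. Let Assumption 2 hold, and let $d\ge m$, $K\ge2$, $\eta K\le\omega^2/(96m)$ and $\eta KH\ge\tau$. Suppose that some $s>0$ satisfies*
$$
\|P_c^+-P_c\otimes P_c\|\le s,\qquad \|P_c-P\|^2\le\eta Hs\le\epsilon_0^2\qquad\text{for all }c. \tag{7}
$$
*Then, along every regular run, there are matrices $O_t$ with orthonormal columns such that*
$$
\limsup_{t\to\infty}\ \sup_x\big\|f_t(x)-O_tf^{(H)}(x)\big\|\le\delta\sqrt{s/K}. \tag{8}
$$

The relative error is $O(\delta)$ whenever $[B-K_HN]_+$ has order $s$. Condition (7) covers two regimes.

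- At low SNR it holds for arbitrary label skew, as shown in Section IV-B.
- At any SNR and for any positive pairs, it holds with any constant $s\ge2$ if the skew is mild and $\eta H$ is correspondingly small. The condition $\eta KH\ge\tau$ then requires many negatives.

The number $K_H$ equals $K$ at $H=1$ and decreases to $1$. The reason is that a drifting client cancels its own mean embedding in about $1/(\eta K\beta^2)$ steps. Its remaining steps are free of the mean penalty in (2), and the clients' bias corrections cancel to first order at the server.

A weaker conclusion needs no restriction on SNR or skew. Put $A_c=\Gamma_c-(K-1)a_ca_c^T$, evaluated at the limiting backbone.

**Proposition 2.** *Let Assumption 2 hold and $\eta(K+1)<1$. Along a regular run with $p_c(1+\eta\lambda_{\max}(A_c))^H>1$ for some $c$, the encoder $f_t$ does not tend to zero in $L^2(P)$. For a frozen backbone, this condition holds for all large $H$ as soon as some $\Gamma_c$ has a positive eigenvalue.*

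### C. Linear separability

Let $y=y(z)\in\{\pm1\}$ be a binary task, and let $\mathrm{mse}(y)$ be the least mean squared error of a linear predictor of $y$ from the backbone. We say that $f$ has *margin $\mu$ up to probability $p$* if $\Pr\big(y(v^Tf+b)<\mu\big)\le p$ for some $b$ and some $\|v\|\le1$.

**Corollary 1.** *Under Assumption 1, the features $f^{(H)}$ satisfy the following.*

1. *If $K_H\lambda_{M-1}\ge1$, then $f^{(H)}=0$.*
2. *If the state means of the backbone are affinely independent, $f^{(H)}$ spans exactly $\#\{j\ge1:K_H\lambda_j<1\}$ dimensions.*
3. *If $K_H\lambda_1<1$, then for every binary task $f^{(H)}$ has margin*
$$
\mu=\sqrt{\frac{1-K_H\lambda_1}{2(K+1)}}
$$
*up to probability $4\,\mathrm{mse}(y)$. Moreover, $\mathbb E\|f^{(H)}\|^2/\mu^2\le4(M-1)/(1-K_H\lambda_1)$.*

**Proof.** Put $b_j=\mathbb E[\psi_j(z)\chi(x)]$. Then
$$
B=\sum_{j\ge1}b_jb_j^T,\qquad B-K_HN=\sum_{j\ge1}(1-K_H\lambda_j)\,b_jb_j^T.
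$$
This gives part 1. Part 2 follows from Sylvester's law of inertia, since the $b_j$ are then linearly independent.

For part 3, the least-squares predictor is $\hat y=\mathbb Ey+a^T\chi$ with $a=\mathbb E[y\,\mathbb E(\chi\mid z)]$. By Cauchy–Schwarz,
$$
aa^T\preceq B\preceq\frac{B-K_HN}{1-K_H\lambda_1}.
$$
Hence $a^T\chi=v^Tf^{(H)}$ for some $\|v\|\le1/(2\mu)$. Markov's inequality gives $\Pr(y\hat y<1/2)\le4\,\mathrm{mse}(y)$, so $2\mu\hat y$ is the required classifier. Finally, $B\preceq I$ has rank at most $M-1$, so $\mathbb E\|f^{(H)}\|^2\le2(M-1)/(K+1)$. ∎

The condition in part 3 holds once $\eta H\beta^2>\lambda_1/(1-\lambda_1)$. Combining the results gives a separation with the same data, loss and architecture on both sides.

**Corollary 2.** *Fix laws $Q_1,\dots,Q_M$ and a frozen backbone that satisfies Assumption 2 for their uniform mixture, and let $d\ge m$. Under Assumption 1, take $M$ equally weighted clients with*
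$$
\pi_c(z)=(1-\alpha)/M+\alpha\,\mathbf 1\{z=c\}.
$$
*For every sufficiently small $\alpha>0$ and every $K\ge\alpha^{-2}$:*

1. *Every stationary point of $\mathcal L$ is the zero encoder.*
2. *If $\eta K\le\omega^2/(96m)$ and $\eta H=4\alpha^2/\omega$, then for almost every $W_0$, all large $t$ and every binary task, $f_t$ has margin $1/(4\sqrt{K+1})$ up to probability $4\,\mathrm{mse}(y)$.*

**Proof.** Here $\lambda_j=\alpha^2$ for all $j\ge1$, so Theorem 1 gives part 1. Since $\|P_c-P\|\le2\alpha$, Lemma 1 and Theorem 3 apply with $s=2$, $\tau=1$ and $\delta=1/8$. The constant coordinate gives $\beta^2\ge\omega$, so $K_H\lambda_1\le\alpha^2+1/4\le1/2$. By Corollary 1, $f^{(H)}$ has margin $1/(2\sqrt{K+1})$. The error in (8) is less than half of this. ∎

The margin has the same order in $K$ as the centralized guarantee of Proposition 1.

## IV. Consequences for Modulation Classification

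### A. The synthetic partition of FedSSL-AMC

The synthetic experiment in [1] uses $K=10$ and four equally weighted clients. Their proportions of BPSK, QPSK, 8-PSK and 16-QAM are the cyclic shifts of $(6,6,1,1)/14$. This gives $\lambda_1=\lambda_2=25/98$ and $\lambda_3=0$, so two of the three class contrasts lie beyond the threshold.

**Proposition 3.** *For this partition, let Assumption 1 hold with the four modulations as states and mutually singular $Q_z$. For every $K\ge2$, every minimizer of $\mathcal L$ among bounded measurable encoders maps BPSK and 8-PSK to one point, and QPSK and 16-QAM to the opposite point.*

In this idealization, exact minimization limits the pooled accuracy of any single classifier to 50%. Centralized training on the same data separates all four classes.

### B. Low SNR

Fix the crop length, the noise power, $K$, $\eta$ and $H$. Let the SNR be at most $\gamma$, let the symbols be independent with mean zero, and let positive pairs be disjoint crops.

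Given the modulation, channel and crop positions, the two crops are independent. Each is within $O(\gamma)$ of pure noise in total variation, because the term of first order in the amplitude averages to zero. It follows that
$$
\|P_c-P\|=O(\gamma),\qquad\|P_c^+-P_c\otimes P_c\|=O(\gamma^2).
$$
For small $\gamma$, condition (7) therefore holds with $s=O(\gamma^2)$, whatever the clients' distributions of modulation, phase and frequency offset. Features whose contribution to $B$ is $o(\gamma^2)$ fall inside the error term and are not resolved by Theorem 3.

## V. Conclusion

With local negatives, the averaged triplet loss penalizes the class contrasts that distinguish clients. Local steps weaken this penalty from $K$ to $K_H$, and this can decide between collapse and separability. The effect comes from summing the negative terms as in (1). Averaging them instead replaces $K$ by $1$.

Several questions remain open. We treat exact gradients, whereas [1] uses Adam, and we do not bound the number of rounds. For a trainable backbone, Theorem 3 assumes a regular run. Its constant $\epsilon_0$ is not explicit. When high SNR is combined with strong skew, we prove only that FedAvg avoids total collapse.

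## Appendix Outline

- Section A proves Theorems 1 and 2.
- Section B proves Propositions 1 and 3.
- Section C proves the supporting lemmas on the dynamics, and Proposition 2.
- Section D proves Theorem 3.

## Appendix: Proofs of Theoretical Results

### A. Proofs of Theorems 1 and 2

We use the following consequence of $\tanh t\ge t/(1+t)$ for $t\ge0$:
$$
g\tanh(g/2)\ge\frac{g^2}{2+|g|}. \tag{9}
$$

**Proof of Theorem 1.** Differentiating $\mathcal L$ along $W\mapsto tW$ at $t=1$ gives
$$
\langle\nabla_W\mathcal L,W\rangle=K\mathbb E^-g-\mathbb E^+g+(\mathbb E^++K\mathbb E^-)[g\tanh(g/2)].
$$
Expand $\mathbb E(f\mid z)=\sum_{j\ge0}b_j\psi_j(z)$. By Assumption 1,
$$
K\mathbb E^-g-\mathbb E^+g=\sum_{j\ge0}(K\lambda_j-1)\|b_j\|^2,
$$
which is nonnegative if $K\lambda_{M-1}\ge1$. Also $|g|\le\rho^2$, and
$$
\mathbb E^-g^2=\sum_cp_c\|\mathbb E_cff^T\|_F^2\ge\|\mathbb Eff^T\|_F^2.
$$
Now (9) and Cauchy–Schwarz give (3).

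For part 2, linear independence provides a bounded scalar function $u$ with $\mathbb E(u\mid z)=\psi_{M-1}(z)$. Then
$$
\mathcal L(tu)-\mathcal L(0)=\tfrac12t^2(K\lambda_{M-1}-1)+O(t^4),
$$
which is negative for small $t\ne0$. ∎

**Proof of Theorem 2.** The equation $(\nabla_W\mathcal L)W^T=0$ reads
$$
K\,\mathbb E^-[\sigma(g)ff'^T]=\mathbb E^+[\sigma(-g)ff'^T]. \tag{10}
$$
We have $g\sigma(-g)\le1/e$, $g\sigma(g)\ge g/2+\tanh^2(g/2)$, and $\mathbb E^-g=\sum_cp_c\|\mathbb E_cf\|^2\ge0$. Taking the trace of (10) therefore gives
$$
\mathbb E^-\tanh^2(g/2)\le\frac1{eK}.
$$
Next multiply (10) by $v$ on both sides and use $2\sigma(g)=1+\tanh(g/2)$:
$$
\sum_cp_c(\mathbb E_cu)^2+\mathbb E^-[\tanh(g/2)\,uu']\le\frac2K\,\mathbb E^+|uu'|\le\frac2K\,\mathbb Eu^2.
$$
Since $\mathbb E^-[u^2u'^2]=\sum_cp_c(\mathbb E_cu^2)^2\le\kappa(\mathbb Eu^2)^2$, Cauchy–Schwarz yields
$$
\sum_cp_c(\mathbb E_cu)^2\le\varepsilon_K\mathbb Eu^2.
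$$
Subtracting $(\mathbb Eu)^2$ proves (4) when $\varepsilon_K\le1$, and otherwise (4) is trivial. Under Assumption 1(a), its left side equals $\sum_{j\ge1}\lambda_j\operatorname{Cov}(u,\psi_j)^2$, which gives (5). ∎

### B. Proofs of Propositions 1 and 3

**Lemma 2.** *Let Assumption 1 hold with mutually singular $Q_z$, and suppose all $n_{zz'}=\sum_cp_c\pi_c(z)\pi_c(z')$ are positive. For an $M\times M$ matrix $G\succeq0$ of rank at most $d$, put*
$$
S_{zz'}=Kn_{zz'}\sigma(G_{zz'})-\mathbf 1\{z=z'\}\,\pi(z)\sigma(-G_{zz}).
$$
*If $S\succeq0$ and $SG=0$, the minimizers of $\mathcal L$ are exactly the encoders that are almost surely constant on each state and have Gram matrix $G$.*

**Proof.** We can write $\mathcal L(f)=\sum_{z,z'}\mathbb E_{Q_z\otimes Q_{z'}}\Phi_{zz'}(g)$, where $\Phi_{zz'}$ is strictly convex and $\Phi_{zz'}'(G_{zz'})=S_{zz'}$. With $\bar f_z=\mathbb E(f\mid z)$, the tangent inequality gives
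$$
\mathcal L(f)-\sum_{z,z'}\Phi_{zz'}(G_{zz'})\ge\sum_{z,z'}S_{zz'}\big(\bar f_z^T\bar f_{z'}-G_{zz'}\big)\ge0.
$$
The stated encoders exist by mutual singularity and attain equality. Conversely, equality forces $g=G_{zz'}$ almost surely. Under $Q_z\otimes Q_z$ we have $\operatorname{Var}(g)\ge\|\operatorname{Cov}(f\mid z)\|_F^2$, so $f$ is constant on each state. ∎

**Proof of Proposition 1.** Write $\pi_z=\pi(z)$. For $\xi\in(0,1)^M$, define $G$ by
$$
\sigma(G_{zz'})=\xi_z\xi_{z'}\quad(z\ne z'),\qquad\sigma(G_{zz})=\frac{1+K\pi_z\xi_z^2}{1+K\pi_z}.
$$
Then $S=K\nu\nu^T$ with $\nu_z=\pi_z\xi_z$, and
$$
G_{zz'}=\log\xi_z+\log\xi_{z'}+\sum_{k\ge1}\frac{(\xi_z\xi_{z'})^k}{k}+\mathbf 1\{z=z'\}\log\Big(1+\frac1{K\pi_z\xi_z^2}\Big).
$$
The series is positive semidefinite. Using $\log(1+1/t)\ge1/(1+t)$ and Cauchy–Schwarz, we obtain
$$
v^TGv\ge\sum_z\frac{v_z^2}{1+K\pi_z}\ge\frac{\|v\|_1^2}{M+K}\qquad\text{whenever }\sum_zv_z=0. \tag{11}
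$$

We next choose $\xi$ so that $G\nu=0$. With $\mathsf h$ the binary entropy, maximize over $[0,1]^M$ the continuous function
$$
\mathcal E(\xi)=K\sum_{z\ne z'}\pi_z\pi_{z'}\mathsf h(\xi_z\xi_{z'})+\sum_z\pi_z(1+K\pi_z)\,\mathsf h\Big(\frac{1+K\pi_z\xi_z^2}{1+K\pi_z}\Big).
$$
No boundary point is a maximizer:

- If $\xi_z=1$, lowering it by $t$ gains order $t\log(1/t)$ and loses $O(t)$.
- If $\xi_z=0$ and $\xi\ne0$, raising it by $t$ gains order $t\log(1/t)$ and loses $O(t^2)$.
- If $\xi=0$, moving to $t\mathbf 1$ gains order $t^2\log(1/t)$ and loses $O(t^2)$.

At an interior maximizer, $0=\partial\mathcal E/\partial\xi_z=-2K\pi_z(G\nu)_z$ for all $z$.

Every vector is a multiple of $\nu$ plus a vector with zero sum. Thus $G\succeq0$ has rank $M-1$, and Lemma 2 applies. By (11), the convex hulls of two complementary sets of state embeddings are at distance at least $2/\sqrt{M+K}$. ∎

**Proof of Proposition 3.** The matrix $(n_{zz'})$ is circulant with first row $(74,49,24,49)/784$. Take $G_{zz'}=(-1)^{z-z'}\log(1+2/K)$. Then $S$ is circulant with first row
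$$
\frac{K}{1568(K+1)}\,\big(74K-48,\ 49K,\ 24K+48,\ 49K\big).
$$
Up to the positive prefactor, its eigenvalues are $196K$, $50K-96$ (twice), and $0$ on the alternating vector. Hence $S\succeq0$ and $SG=0$ for $K\ge2$, and Lemma 2 applies. ∎

### C. Supporting lemmas on the dynamics

By (2),
$$
\nabla_W\mathcal L_c=W\big[(K-1)a_ca_c^T-\Gamma_c+R_c(W)\big],\qquad R_c(W)=(\mathbb E_c^++K\mathbb E_c^-)\big[\tanh(g/2)\,\phi\phi'^T\big]. \tag{12}
$$
Each local step multiplies $W$ on the right by a matrix. Hence $W_{t+1}=W_tT_t$, where $T_t$ is the weighted average of the clients' products of these matrices.

If $\eta(K+1)<1$, then $I+\eta A_c\succ0$. The value of $T_t$ at $W_t=0$, namely $\bar T=\sum_cp_c(I+\eta A_c)^H$, is then positive definite.

**Proof of Lemma 1.** The backbone is bounded and $\tanh$ is holomorphic in a strip, so $W_t$ is a real-analytic function of $W_0$. Near zero, $W_t=W_0\bar T^t+O(\|W_0\|^3)$. Thus $\det(W_t^TW_t)$ is analytic and not identically zero, so its zero set has measure zero. Take the union over $t$. ∎

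The next lemma is the standard cone criterion of hyperbolic dynamics.

**Lemma 3.** *Let $W_{t+1}=W_tT_t$, with $W_{t_0}$ of full column rank. Let $\mathcal Q_t$ be uniformly bounded quadratic forms whose largest eigenvalues are at least some $\zeta>0$. If, for some $b>1$,*
$$
\mathcal Q_t(T_tx)\ge b\,\mathcal Q_{t+1}(x)\qquad\text{for all }x\text{ and }t\ge t_0,
$$
*then $(W_t)$ is unbounded.*

**Proof.** Choose a unit vector $x_t$ with $\mathcal Q_t(x_t)\ge\zeta$, and put $y_t=T_{t_0}\cdots T_{t-1}x_t$. Then $\mathcal Q_{t_0}(y_t)\ge\zeta b^{t-t_0}$, so $\|y_t\|\to\infty$. Hence $\|W_tx_t\|=\|W_{t_0}y_t\|\to\infty$. ∎

**Proof of Proposition 2.** Suppose $f_t\to0$. Then $W_t\to0$ by Assumption 2, and $T_t\to\bar T$. Since $\bar T\succeq p_c(I+\eta A_c)^H$, there is $r\in(1,\lambda_{\max}(\bar T))$ that is not an eigenvalue of $\bar T$. The form $\mathcal Q(x)=x^T(\bar T^2-r^2I)x$ satisfies
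$$
\mathcal Q(\bar Tx)-r^2\mathcal Q(x)=\|(\bar T^2-r^2I)x\|^2.
$$
The right side is positive definite, so $\mathcal Q(T_tx)\ge r^2\mathcal Q(x)$ for large $t$. Lemma 3 now contradicts $W_t\to0$.

For the last claim, take $v$ with $v^T\Gamma_cv>0$. Since $\Gamma_c$ annihilates the constant coordinate, we may adjust that coordinate of $v$ to make $v^Ta_c=0$. Then $v^TA_cv>0$. ∎

The final lemma shows that small multiplicative errors cannot trap a full-rank run near a saddle. For symmetric $n\times n$ matrices $A$ and $\Sigma\succ0$, and for $U\in\mathbb R^{(n+1)\times n}$, put
$$
X(U)=\Sigma^{1/2}U^TU\Sigma^{1/2},\qquad S(U)=\Sigma^{1/2}(A-X(U))\Sigma^{1/2}.
$$

**Lemma 4.** *Fix $A$, $\Sigma$, $q_0\in[0,1)$ and $D,\delta'>0$. There is $\nu>0$ with the following property. Let $0<h\le\nu$ and $0\le q\le q_0$. Let $W_t=[w_t,U_t]$ be invertible matrices with first column $w_t$, such that $W_{t+1}=W_tT_t$ and*
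$$
\|U_t\|_F\le D,\quad\|w_t\|\le\nu,\quad\|T_t-\operatorname{diag}(q,I)\|\le Dh,\quad\|T_t^{22}-I-hS(U_t)\|\le\nu h,
$$
*where $T_t^{22}$ is the lower right $n\times n$ block. Then $\limsup_t\|X(U_t)-[A]_+\|\le\delta'$.*

**Proof.** Implicit constants depend only on $A,\Sigma,q_0,D$. Let $F(U)=\frac14\|X(U)-A\|_F^2$, so that $\nabla F=-US(U)$. The hypotheses give
$$
U_{t+1}=U_t-h\nabla F(U_t)+O(\nu h),\qquad F(U_{t+1})\le F(U_t)-h\|\nabla F(U_t)\|_F^2+O(\nu h). \tag{13}
$$
In particular, each step has length at most $c_1h$ for a constant $c_1$.

*Critical points* (compare [16]). A point is critical exactly when $X(A-X)=0$. Then $X$ commutes with $A$, and in a common eigenbasis each eigenvalue of $X$ is zero or equals that of $A$. So the critical set $\mathcal C$ is compact and has a finite number $k$ of critical values. It splits into the compact set $\mathcal C_0=\{X=[A]_+\}$ of minimizers and a compact remainder $\mathcal C_1$, which may be empty.

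On $\mathcal C_1$, the matrix $A-X$ has a positive eigenvalue, and its nonzero eigenvalues are eigenvalues of $A$. By Ostrowski's theorem [20, Thm. 4.5.9], congruence by $\Sigma^{1/2}$ multiplies each ordered eigenvalue by a factor in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. Hence there is $\zeta>0$ such that, on $\mathcal C_1$, $S$ has a positive eigenvalue and none in $(0,4\zeta)$.

*Approach to the critical set.* We use a standard level-crossing argument (compare [19]). Fix $r>0$. We claim that for small $\nu$, eventually $\operatorname{dist}(U_t,\mathcal C)<r$.

Let $c_2>0$ bound $\|\nabla F\|_F$ from below at points of norm at most $D$ and distance at least $r/2$ from $\mathcal C$. If $\operatorname{dist}(U_t,\mathcal C)\ge r$, each of the next $\lfloor r/(2c_1h)\rfloor$ steps lowers $F$ by at least $hc_2^2/2$. The total decrease is at least $\Delta=rc_2^2/(8c_1)$. It therefore suffices to show that $\limsup F(U_t)-\liminf F(U_t)<\Delta$.

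Put $\xi=\Delta/(5k)$. For small $\nu$, each step changes $F$ by less than $\xi$. By (13) and compactness, it lowers $F$ whenever $F(U_t)$ is at least $\xi$ away from every critical value. Thus no level at distance at least $2\xi$ from the critical values is crossed upward. Every level strictly between the lower and upper limits is crossed upward, so these limits differ by at most $4k\xi<\Delta$. This proves the claim.

For small $r$ and $\nu$, the run therefore eventually stays within $r$ of $\mathcal C_0$, or eventually stays within $r$ of $\mathcal C_1$. The first case gives the conclusion.

*Exclusion of the second case.* For small $r$, the matrix $Y_t=S(U_t)-2\zeta I$ has no eigenvalue in $(-\zeta,\zeta)$ and has one that is at least $\zeta$. Since $\nabla F(U_t)=O(r)$, (13) gives $Y_{t+1}-Y_t=O((r+\nu)h)$.

For $x=(x_0,v)$, define $\mathcal Q_t(x)=v^TY_tv-x_0^2$. The two components of $T_tx$ are
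$$
qx_0+O(h\|x\|)\qquad\text{and}\qquad(1+2\zeta h)v+hY_tv+O(\nu h\|v\|+h|x_0|).
$$
Expanding and using $\|Y_tv\|\ge\zeta\|v\|$ gives
$$
\mathcal Q_t(T_tx)-(1+4\zeta h)\mathcal Q_{t+1}(x)\ge h\big(2\zeta^2-O(r+\nu)\big)\|v\|^2+\big(1-q_0^2-O(h)\big)x_0^2-O(h)|x_0|\|v\|.
$$
Choose $r$, and then $\nu$, small. The product of the two diagonal coefficients has order $h$, while the square of the cross coefficient is $O(h^2)$. So the right side is nonnegative. By Lemma 3, $(W_t)$ is unbounded, a contradiction. ∎

### D. Proof of Theorem 3

Put $\epsilon=\sqrt{\eta Hs}$ and $\ell=\sqrt{s/K}$. Then $\epsilon^2=\eta KH\ell^2$, so $\ell\le\epsilon/\sqrt\tau$. Implicit constants depend only on $m,\omega,\Lambda,\tau$, and $\epsilon$ is as small as needed in terms of these. Training commutes with left multiplication of $W$ by a matrix with orthonormal columns, so we may take $d=m$.

Write $\bar a=\mathbb E\phi$, $\Omega_c=\mathbb E_c\phi\phi^T$ and $\Omega=\mathbb E\phi\phi^T$. At every iterate, (7) and Assumption 2 give
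$$
\|\Gamma_c\|\le s,\quad\|a_c-\bar a\|\le\epsilon,\quad\|\Omega_c-\Omega\|\le\epsilon,\quad\Omega_c\succeq\tfrac\omega2I,\quad\omega\le\|a_c\|^2\le1.
$$
The last lower bound holds because the square of the constant coordinate is a diagonal entry of $\Omega$.

**Step 1: the output layer reaches size $O(\ell)$.** Let $r=\|W\|_F$, $G=W^TW$ and $\varphi=r^4/(2+r^2)$. We have $|g|\le r^2$ and
$$
\mathbb E_c^-g^2=\operatorname{tr}(G\Omega_cG\Omega_c)\ge\frac{\omega^2r^4}{4m},\qquad\|R_c\|\le(K+1)\min(1,r^2/2).
$$
Together with (9), these give
$$
\langle WR_c,W\rangle\ge\frac{K\omega^2}{4m}\varphi,\qquad\|WR_c\|_F^2\le8K^2\varphi.
$$
By (12), the norm $r'$ after one local step satisfies
$$
\begin{aligned}
r'^2&\le r^2-2\eta\Big[(K-1)\|Wa_c\|^2-sr^2+\frac{K\omega^2}{4m}\varphi\Big]+3\eta^2\Big[(K-1)^2\|Wa_c\|^2+s^2r^2+8K^2\varphi\Big]\\
&\le(1+3\eta s)r^2-\frac{\eta K\omega^2}{4m}\varphi,
\end{aligned}
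$$
where we used $\eta K\le\omega^2/(96m)$ and $\eta s\le1/3$.

Put $r_*^2=48m\ell^2/\omega^2$, which is at most $1$. Treating $r\ge r_*$ and $r<r_*$ separately gives
$$
r'^2\le\max\{(1-\eta s)r^2,\ 2r_*^2\}.
$$
Averaging does not increase the largest norm. From some round on, all local and global iterates therefore have $\|W\|_F=O(\ell)$, and hence $R_c=O(s)$. We consider only such rounds, late enough that also $\|\theta_t-\theta_\infty\|\le\epsilon\ell^2$, where $\theta_\infty=\lim\theta_t$.

**Step 2: the backbone moves little within a round.** Let $(W^j,\theta^j)$, $0\le j\le H$, be the local iterates of client $c$, and put $n_j=\|W^ja_c(\theta^j)\|$. Differentiating (2) gives
$$
\|\nabla_\theta\mathcal L_c\|=O(K\ell n_j+K\ell^4).
$$
By (12), the step in $W$ multiplies $Wa_c$ by $1-\eta(K-1)\|a_c\|^2$ and adds $O(\eta K\ell^3)$. The step in $\theta$ adds $O(\eta\ell\|\nabla_\theta\mathcal L_c\|)$. Thus
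$$
n_{j+1}\le(1-\eta K\omega/4)\,n_j+O(\eta K\ell^3).
$$
Summing gives $\eta K\sum_{j<H}n_j=O(n_0+\epsilon^2\ell)$, and so
$$
\|\theta^j-\theta_\infty\|=O(\ell n_0+\epsilon\ell^2).
$$

From now on, $a_c,\bar a,\Gamma_c,\Omega_c,\Omega,R_c$ refer to the limiting backbone. The local update becomes
$$
W^{j+1}=W^j(\Pi_c+\eta Z_j),\qquad\Pi_c=I-\eta(K-1)a_ca_c^T,\qquad Z_j=\Gamma_c-R_c(W^j)+O(K\ell n_0+\epsilon s). \tag{14}
$$
Since $n_0=O(\ell)$, we have $Z_j=O(s)$.

**Step 3: expansion of one round.** Use orthonormal coordinates whose first axis is $\bar a/\beta$. Let the columns of $J$ be the remaining axes. Put $\Sigma=J^T\Omega J$, so that $\omega I\preceq\Sigma\preceq I$. The whitening is unique up to an orthogonal map, so we may take $\chi=\Sigma^{-1/2}J^T\phi$. Then
$$
\sum_cp_cJ^Ta_ca_c^TJ=\Sigma^{1/2}N\Sigma^{1/2},\qquad\sum_cp_cJ^T\Gamma_cJ=\Sigma^{1/2}(B-N)\Sigma^{1/2}. \tag{15}
$$

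The powers of $\Pi_c$ are
$$
\Pi_c^j=I-\zeta_j(\|a_c\|^2)\,a_ca_c^T,\qquad\zeta_j(v)=\frac{1-(1-\eta(K-1)v)^j}{v}.
$$
Because binomial probabilities are at most one, the first two derivatives of $(1-\eta(K-1)v)^j$ are bounded in absolute value by $1/v$ and $2/v^2$. Hence $\zeta_j,\zeta_j',\zeta_j''$ are $O(1)$ on $[\omega,1]$, uniformly in $j$.

Put $\vartheta=1-\eta(K-1)\beta^2$ and $q=\vartheta^H$, so that $q\le q_0:=e^{-\tau\omega/2}$. Taylor expansion about $\bar a$, with $\sum_cp_c(a_c-\bar a)=0$, gives
$$
\Pi_c^j=\operatorname{diag}(\vartheta^j,I)+O(\epsilon),\qquad\sum_cp_c\Pi_c^H=\operatorname{diag}(q,I)+O(\epsilon^2). \tag{16}
$$
Since $J^Ta_c=O(\epsilon)$ and $\zeta_H(\beta^2)=\eta H(K_H-1)$, we also have
$$
\sum_cp_cJ^T\Pi_c^HJ=I-\eta H(K_H-1)\,\Sigma^{1/2}N\Sigma^{1/2}+O(\epsilon^3). \tag{17}
$$
As $\|\Pi_c\|\le1$ and $\eta\sum_{i<H}\|Z_i\|=O(\epsilon^2)$, for every $j\le H$,
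$$
(\Pi_c+\eta Z_0)\cdots(\Pi_c+\eta Z_{j-1})=\Pi_c^j+\eta\sum_{i<j}\Pi_c^iZ_i\Pi_c^{j-1-i}+O(\epsilon^4). \tag{18}
$$
Averaging over clients gives
$$
T_t=\operatorname{diag}(q,I)+O(\epsilon^2). \tag{19}
$$

Write $W_t=[w_t,V_t]$. By (19), $\|w_{t+1}\|\le q_0\|w_t\|+O(\epsilon^2\ell)$, so eventually $w_t=O(\epsilon^2\ell)$. From then on $n_0=O(\epsilon\ell)$, and (16) and (18) give $W^j=[0,V_t]+O(\epsilon\ell)$.

In $R_c$, replace $\tanh(g/2)$ by $g/2$, then $P_c^+$ by $P_c\otimes P_c$, and then $\Omega_c$ by $\Omega$. The errors are $O(K\ell^6)$, $O(s\ell^2)$ and $O(K\ell^2\epsilon)$, each of which is $O(\epsilon s)$. By (14),
$$
J^TZ_jJ=J^T\Gamma_cJ-\tfrac{K+1}{2}\,\Sigma V_t^TV_t\Sigma+O(\epsilon s).
$$
Substituting into (18) and using (15)–(17), the lower right block of $T_t$ is
$$
T_t^{22}=I+\eta H\Big[\Sigma^{1/2}(B-K_HN)\Sigma^{1/2}-\tfrac{K+1}{2}\,\Sigma V_t^TV_t\Sigma\Big]+O(\epsilon^3). \tag{20}
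$$

**Step 4: the limit.** Set
$$
U_t=\sqrt{\frac{K+1}{2s}}\,V_t,\qquad A=\frac{B-K_HN}{s}.
$$
Then $U_t=O(1)$. Also $A=O(1)$, because $B-N=O(s)$, $N=O(\eta Hs)$ and $K_H-1\le1/(\eta H\omega)$. Equation (20) reads
$$
T_t^{22}=I+\epsilon^2S(U_t)+O(\epsilon^3).
$$

Suppose the theorem fails for some $m,\omega,\Lambda,\tau,\delta$. Then there is a sequence of instances with $\epsilon\to0$, each having a regular run that violates (8). Pass to a subsequence along which $(A,\Sigma)$ converges to some $(A_*,\Sigma_*)$.

Fix any $\delta'>0$. For all sufficiently late instances, a tail of the rescaled run $\sqrt{(K+1)/(2s)}\,W_t$ satisfies the hypotheses of Lemma 4 for $(A_*,\Sigma_*)$, with $h=\epsilon^2$. This follows from (19), (20) and $w_t=O(\epsilon^2\ell)$. Since $A\mapsto[A]_+$ is continuous, we conclude that
$$
\limsup_{t\to\infty}\big\|X(U_t)-[A]_+\big\|\longrightarrow0\qquad\text{along the sequence of instances.}
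$$

Take polar decompositions $U_t\Sigma^{1/2}=O_tX(U_t)^{1/2}$. For large $t$, uniformly in $x$,
$$
f_t(x)=\sqrt{\frac{2s}{K+1}}\;O_tX(U_t)^{1/2}\chi(x)+O(\epsilon\ell).
$$
We have $\|\chi\|\le\omega^{-1/2}$, and the matrix square root is uniformly continuous on bounded sets of positive semidefinite matrices. Thus the left side of (8) is $o(\ell)$ along the sequence. This contradicts the choice of the instances and proves the theorem. ∎
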